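\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\theoremstyle{definition}
\newtheorem{theo}{Theorem}
\newtheorem{defi}{Definition}
\newtheorem{lemm}{Lemma}
\newtheorem{prop}{Proposition}
\title{Efficiency in Truthful Auctions via a Social Network:\\ Short Proofs and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Takanashi, Kawasaki, Todo, and Yokoo study the sale of $k$ identical items through a social network to buyers with decreasing marginal utility. Their main result has two halves: the generalized APG mechanism is strategy-proof with efficiency ratio exactly $\lfloor\sqrt k\rfloor/k$, and no strategy-proof mechanism has a larger ratio. The result cannot be proved as stated, because the second half is false for every $k\ge2$. A VCG mechanism is a counter-example. We give a short proof of the first half at full strength. We also give a short proof of a corrected second half: the bound holds if there are at least $k$ buyers and each buyer, given the others' declarations, can win only one bundle size. Finally, we reprove their single-item results by shorter arguments.
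\end{abstract}

\section{Introduction}

Suppose that a seller knows only a few of her potential buyers, and the others will hear of the sale only if an acquaintance tells them. A buyer who passes on the news invites her own rivals. The seller therefore needs an auction in which it is optimal both to bid honestly and to tell every neighbor. How much social surplus must she give up to obtain these two incentives?

\citet{li2017} introduce this model for a single item. \citet{tkty}, whom we call TKTY, consider $k$ identical items and buyers with decreasing marginal utility. Put $n_k=\lfloor\sqrt k\rfloor$. Their main result is that the best worst-case efficiency ratio of a strategy-proof mechanism is $n_k/k$. It consists of an upper bound (their Theorem~2) and a matching mechanism, the generalized APG (GAPG) mechanism (their Theorem~3).

We do not prove this result in full, because the upper bound is false. Our results are as follows. Theorems~1--3 and Proposition~1 carry the same numbers as their counterparts in TKTY.
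\begin{itemize}
\item The best ratio is $1$ (Proposition~2), which refutes the upper bound for every $k\ge2$. For $k\ge600$, the bound fails even if winners must pay non-negative prices (Proposition~3).
\item With at least $k$ buyers, the bound holds for mechanisms that offer each buyer a single bundle size (Theorem~2). The GAPG mechanism is one of these.
\item TKTY's theorems on the GAPG mechanism and on the single-item $\alpha$-APG mechanisms hold as stated (Theorems~3 and~1). Their single-item impossibility result holds in a stronger, quantitative form (Proposition~1).
\end{itemize}

Our proofs differ from TKTY's in two ways. For incentives, we show that a truthful buyer gets the larger of two utilities, neither of which she can raise. This replaces the comparison of each truthful outcome with each deviation. For the efficiency of the GAPG mechanism, we use one observation: $n_k$ bundles of size $n_k$ suffice to cover the $n_k$ largest marginal valuations. The only earlier proof that we know is TKTY's. It needs their upper bound, as well as a term-by-term inequality that can fail. We need neither.

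Several ingredients come from earlier work. The Aligned Path Graph (APG), the two APG mechanisms, and the two kinds of test valuation used for Theorem~2 are TKTY's. The mechanism in Proposition~2 is a version of VCG \citep{vickrey,clarke,groves}. \citet{li2017} extend VCG to networks for one item, and \citet{lee} does so for general environments with referrals. That proposition is thus essentially known, although we have not seen its conflict with TKTY's bound pointed out. \citet{li2020} characterize single-item strategy-proofness by separating the payment for winning from the payment for losing, following \citet{myerson}. Our incentive arguments are instances of the easy direction of their characterization, and we give them in full. \citet{liu} remark that the GAPG mechanism reduces multi-unit demand to unit demand. Theorem~2 shows that this reduction is what limits its efficiency.

Section~2 sets up the model. Sections~3 and~4 treat one item and several items, and Section~5 concludes. The proofs are in the Appendix and use no outside results. The proof of Theorem~3 needs only Appendices~A.1 and~A.6.

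\section{Model}

A seller $s$ has $k$ identical items, and $N=\{1,\dots,n\}$ is the set of buyers. The seller has a non-empty set of neighbors $R_s\subseteq N$. Buyer $i$ has a type $\theta_i=(v_i,R_i)$, consisting of marginal valuations $v_{i,1}\ge\dots\ge v_{i,k}\ge0$ and neighbors $R_i\subseteq N\setminus\{i\}$. She declares a type $\theta'_i=(v'_i,R'_i)$ with $R'_i\subseteq R_i$. Her value for $q$ items is $V_i(q)=\sum_{l\le q}v_{i,l}$, and $V'_i(q)$ is the declared value. The graph $G$ has edges from $s$ to $R_s$ and from each $i$ to $R'_i$. A buyer is \emph{informed} if she is reachable from $s$ in $G$, and $I$ is the set of informed buyers.

A mechanism deterministically maps each declared profile $\boldsymbol{\theta'}$ to numbers of items $f_i$, with $\sum_i f_i\le k$, and to payments $p_i\in\mathbb R$. Uninformed buyers have $f_i=p_i=0$. Buyer $i$ is a \emph{winner} if $f_i>0$, and her utility is $V_i(f_i)-p_i$.\footnote{TKTY write a winner's payment as a sum of per-item payments. These are arbitrary real functions of the declared profile, so the two descriptions are equivalent.}

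\begin{defi}
A mechanism is \emph{strategy-proof} if, whatever the others declare, each buyer maximizes her utility by declaring her true type.
\end{defi}

\begin{defi}
A mechanism is \emph{individually rational} if, whatever the others declare, each buyer gets non-negative utility by declaring her true type.
\end{defi}

For $S\subseteq N$, let $W(S)$ be the sum of the $k$ largest marginal valuations declared in $S$, with $W(\emptyset)=0$. Since marginal valuations decrease, this is the largest declared surplus attainable within $S$.

\begin{defi}
A mechanism is \emph{$\alpha$-efficient}, or has \emph{ratio} $\alpha$, if
\[
\alpha=\inf\frac{\sum_i V'_i(f_i)}{W(I)},
\]
where the infimum is over all networks and declarations with $W(I)>0$. It is \emph{efficient} if $\alpha=1$.
\end{defi}

The definition asks for equality, so establishing a ratio takes both a guarantee and a worst case. Only Proposition~1 uses a particular network. The other results also hold if one fixes any network in which all buyers can be reached.

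The APG lists the informed buyers by increasing distance from $s$ in $G$, with ties going to the smaller index. Let $P_i^{close}$ and $P_i^{far}$ be the sets of buyers before and after $i$ in this list. We need one fact about it, which TKTY also use.

\begin{lemm}
Fix the declarations of the buyers other than $i$. Buyer $i$ cannot affect whether she is informed. If she is informed, she cannot affect $P_i^{close}$ or its order, and omitting neighbors can only shrink $I$ and $P_i^{far}$.
\end{lemm}
\begin{proof}
See Appendix A.1.
\end{proof}

\section{Mechanisms for single-item auctions}

In this section $k=1$, $n\ge2$, and valuations lie in $[0,v^*]$ with $v^*>0$. Let $v^*_S$ be the largest valuation declared in $S$, with $v^*_\emptyset=0$.

\begin{defi}
A mechanism is \emph{$\beta$-weakly budget balanced} ($\beta$-WBB) if
\[
\beta=1+\inf\frac{\sum_i p_i}{(n-1)v^*},
\]
where the infimum is over all networks and declarations. It is \emph{WBB} if $\beta\ge1$.
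\end{defi}

\begin{prop}
If a mechanism is strategy-proof, individually rational, $\beta$-WBB, and $\alpha$-efficient with $\alpha>0$, then $\beta\le1-\alpha$. In particular, it is not WBB.
\end{prop}
\begin{proof}
See Appendix A.2.
\end{proof}

TKTY's Proposition~1 is the last assertion for $\alpha=1$. That assertion for all $\alpha>0$ appears in \citet[Proposition~4.7]{zhang}. Our proof uses the path on which \citet{li2017} exhibit the deficit of VCG.

Next, fix $\alpha\in(0,1)$, and say that an informed buyer $i$ \emph{qualifies} if $v'_i\ge\alpha v^*_I$. The \emph{$\alpha$-APG mechanism} gives the item to the first qualifying buyer $w$ in the APG and charges
\[
p_i=\begin{cases}
v^*_{P_i^{close}} & \text{if } i=w \text{ and } v^*_{P_i^{close}}<\alpha v^*_{P_i^{far}},\\
v^*_{P_i^{close}}/\alpha & \text{if } i=w \text{ and } v^*_{P_i^{close}}\ge\alpha v^*_{P_i^{far}},\\
v^*_{P_i^{close}}-\alpha v^*_I & \text{if } i\in P_w^{close},\\
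0 & \text{otherwise.}
\end{cases}
\]

\begin{theo}
The $\alpha$-APG mechanism is strategy-proof, individually rational, $\alpha$-efficient, and $(1-\alpha)$-WBB.
\end{theo}
\begin{proof}
See Appendix A.3.
\end{proof}

These mechanisms therefore attain the bound of Proposition~1.

\section{Mechanisms for multi-item auctions}

Now $n$ and $k$ are arbitrary, and valuations are unbounded. We begin with the counter-example. TKTY's Theorem~2 asserts that no strategy-proof mechanism has a ratio above $n_k/k$, where $n_k=\lfloor\sqrt k\rfloor$. Consider the mechanism that chooses an allocation of largest declared surplus among the informed buyers and charges each $i\in I$
\begin{equation}\label{vcg}
p_i=W(P_i^{close})-\sum_{j\ne i}V'_j(f_j).
\end{equation}

\begin{prop}
This mechanism is strategy-proof, individually rational, and efficient. Hence TKTY's Theorem~2 is false for every $k\ge2$.
\end{prop}
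\begin{proof}
See Appendix A.4.
\end{proof}

The faulty step is in their Appendix~A.3. They argue that the extra charge for a larger bundle cannot rise with a rival's valuation, since the buyer could keep that rival uninformed. To test this, take $k=2$, the path $s\to1\to2$, and $v_2=(x,x)$ with $x>0$. Under \eqref{vcg}, buyer~1 pays $-2x$, $-x$, and $0$ for zero, one, and two items. The extra charge for her second item is $x$, which does rise with her rival's valuation. By keeping buyer~2 uninformed she removes this charge, but she also loses her subsidy and gains nothing.

TKTY use that step to exclude mechanisms in which a buyer can choose between a small bundle and a large one. Their bound is recovered if such a choice is excluded by assumption.

\begin{defi}
A mechanism is \emph{single-offer} if, for every buyer $i$ and all fixed $R'_i$ and $\boldsymbol{\theta'}_{-i}$, the number $f_i$ takes at most one positive value as $v'_i$ varies.
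\end{defi}

The size on offer may differ between buyers, and it may depend on the network and on the others' valuations.

\begin{theo}
If $n\ge k$, every single-offer mechanism has ratio at most $n_k/k$.
\end{theo}
\begin{proof}
See Appendix A.5.
\end{proof}

This bound does not assume strategy-proofness. Some condition on $n$ is necessary, since a lone buyer can be given all the items.

We now turn to the \emph{GAPG mechanism}. Call $V'_i(n_k)$ the \emph{bid} of buyer $i$. Let $b^*(S)$ be the $n_k$-th largest bid in $S$, or $0$ if $|S|<n_k$. The $n_k$ informed buyers with the largest bids win, with ties going to the smaller index. If $|I|<n_k$, all informed buyers win. A winner $i$ gets $n_k$ items and pays $b^*(P_i^{close})$. An informed loser $i$ receives $b^*(I)-b^*(P_i^{close})$. At most $n_k^2\le k$ items are used.

\begin{theo}
For all $n$ and $k$, the GAPG mechanism is strategy-proof, individually rational, and $\frac{n_k}{k}$-efficient.
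\end{theo}
\begin{proof}
See Appendix A.6.
\end{proof}

TKTY deduce that the ratio is at most $n_k/k$ from their Theorem~2. For the guarantee, they claim that for $l\le n_k$ the $l$-th largest bid is at least the $l$-th largest marginal valuation. This fails for $k=4$ and $l=2$ with the two valuations $(1,1,1,1)$ and $(0,0,0,0)$. Appendix~A.6 replaces both steps. By Theorems~2 and~3, the GAPG mechanism has the best ratio among single-offer mechanisms when $n\ge k$.

Finally, the payments \eqref{vcg} may subsidize a winner, whereas the GAPG mechanism subsidizes only losers. One might hope to save the original bound by forbidding subsidies to winners. The next proposition, on which nothing else depends, rules this out for large $k$.

\begin{prop}
For $k\ge6$, there is a strategy-proof and individually rational mechanism with ratio at least $\lfloor k/6\rfloor/(4k)$ in which every winner pays a non-negative price for each item. This ratio exceeds $n_k/k$ when $k\ge600$.
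\end{prop}
\begin{proof}
See Appendix A.7.
\end{proof}

The construction combines rising posted prices, as in \citet{bartal}, with compensation for cancelled sales, as in \citet{constantin}.

\section{Concluding Remarks}

TKTY's theorems about their own mechanisms are correct and have short proofs. Their claim that the GAPG mechanism is optimal among all strategy-proof mechanisms fails for $k\ge2$. The ratio $n_k/k$ is the cost of offering each buyer one bundle size, and strategy-proofness alone costs no surplus when the seller may run a deficit. We have not determined the best ratio when winners must pay non-negative prices, nor the analogue of Proposition~1 for several items.

\begin{thebibliography}{99}
\bibitem[Bartal et al.(2003)]{bartal}
Bartal, Y., R. Gonen, and N. Nisan (2003): ``Incentive compatible multi unit combinatorial auctions,'' in \emph{Proceedings of TARK}.
\bibitem[Clarke(1971)]{clarke}
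Clarke, E. H. (1971): ``Multipart pricing of public goods,'' \emph{Public Choice}, 11, 17--33.
\bibitem[Constantin et al.(2009)]{constantin}
Constantin, F., J. Feldman, S. Muthukrishnan, and M. P\'al (2009): ``An online mechanism for ad slot reservations with cancellations,'' in \emph{Proceedings of SODA}.
\bibitem[Groves(1973)]{groves}
Groves, T. (1973): ``Incentives in teams,'' \emph{Econometrica}, 41, 617--631.
\bibitem[Lee(2017)]{lee}
Lee, J. (2017): ``Mechanisms with referrals: VCG mechanisms and multilevel mechanisms,'' FEEM Working Paper 27.2017.
\bibitem[Li et al.(2020)]{li2020}
Li, B., D. Hao, and D. Zhao (2020): ``Incentive-compatible diffusion auctions,'' in \emph{Proceedings of IJCAI}; arXiv:2001.06975.
\bibitem[Li et al.(2017)]{li2017}
Li, B., D. Hao, D. Zhao, and T. Zhou (2017): ``Mechanism design in social networks,'' in \emph{Proceedings of AAAI}, 586--592.
\bibitem[Liu et al.(2022)]{liu}
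Liu, H., X. Lian, and D. Zhao (2022): ``Diffusion multi-unit auctions with diminishing marginal utility buyers,'' arXiv:2201.08616.
\bibitem[Myerson(1981)]{myerson}
Myerson, R. B. (1981): ``Optimal auction design,'' \emph{Mathematics of Operations Research}, 6, 58--73.
\bibitem[Takanashi et al.(2019)]{tkty}
Takanashi, S., T. Kawasaki, T. Todo, and M. Yokoo (2019): ``Efficiency in truthful auctions via a social network,'' arXiv:1904.12422.
\bibitem[Vickrey(1961)]{vickrey}
Vickrey, W. (1961): ``Counterspeculation, auctions, and competitive sealed tenders,'' \emph{The Journal of Finance}, 16, 8--37.
\bibitem[Zhang et al.(2020)]{zhang}
Zhang, W., D. Zhao, and H. Chen (2020): ``Redistribution mechanism on networks,'' in \emph{Proceedings of AAMAS}; arXiv:1910.09335.
\end{thebibliography}

\appendix
\section{Appendix}

By Lemma~1, an uninformed buyer has utility $0$ whatever she declares. In each incentive argument we therefore fix an informed buyer $i$ and the declarations of the others.

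\subsection{The proof of Lemma 1}

A shortest path from $s$ to $i$ uses no edge out of $i$, so her distance $\ell$ from $s$ does not depend on her declaration. A path from $s$ that uses such an edge is longer than $\ell$. Hence she cannot change which buyers lie within distance $\ell$, or their distances. Deleting edges makes no new buyer reachable. \qed

\subsection{The proof of Proposition 1}

Suppose that only one informed buyer has a positive valuation. Since $\alpha>0$, she wins with any declared valuation $\varepsilon>0$, and by individual rationality she then pays at most $\varepsilon$. By strategy-proofness, she wins and pays at most $0$ when truthful.

Take the path $s\to1\to\dots\to n$, with $v_n=v^*$ and all other valuations $0$. Buyer $n$ pays at most $0$. Let $i<n$ and $0<x<\alpha v^*$. If $i$ had valuation $x$, she could secure utility at least $x$ by telling nobody. When truthful she loses, because $x<\alpha v^*$, so she must receive at least $x$. With valuation $0$ she can declare $x$, so she must again receive at least $x$. Letting $x\to\alpha v^*$ gives $\sum_i p_i\le-(n-1)\alpha v^*$. \qed

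\subsection{The proof of Theorem 1}

Put $c=v^*_{P_i^{close}}$ and $d=v^*_{P_i^{far}}$, and define a price and a reward by
\[
(\pi,\rho)=\begin{cases}(c,\ \alpha d-c)&\text{if } c<\alpha d,\\ (c/\alpha,\ 0)&\text{if } c\ge\alpha d.\end{cases}
\]
If $i$ wins, she pays $\pi$. If $c<\alpha d$, nobody before her qualifies. She then wins when $v'_i\ge\alpha d$, and otherwise precedes the winner and receives $\rho$. If $c\ge\alpha d$, she wins when $v'_i>c/\alpha$. Otherwise $c\ge\alpha v^*_I$, so an earlier buyer wins and she receives $\rho=0$. (If there is no earlier buyer in this last case, then $c=d=v'_i=0$ and she wins for free.)

In both cases the threshold for winning is $\pi+\rho$, so her truthful utility is
\[
\max\{v_i-\pi,\ \rho\}\ge0 .
\]
By Lemma~1, a deviation leaves $c$ unchanged and cannot raise $d$. It therefore neither lowers $\pi$ nor raises $\rho$. This proves strategy-proofness and individual rationality.

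The winner qualifies and pays at least $0$, and every other buyer receives at most $\alpha v^*$. So the ratio is at least $\alpha$, and the revenue is at least $-(n-1)\alpha v^*$. The revenue bound is attained when all buyers are informed, the last in the APG declares $v^*$, and the rest declare $0$. If the first buyer declares $\alpha v^*$ instead, the ratio $\alpha$ is attained. \qed

\subsection{The proof of Proposition 2}

The mechanism is efficient by construction. The utility of buyer $i$ is
\[
\Bigl[V_i(f_i)+\sum_{j\ne i}V'_j(f_j)\Bigr]-W(P_i^{close}).
\]
When she is truthful, the mechanism maximizes the bracket over all feasible allocations, and the maximum is at least $W(P_i^{close})$. By Lemma~1, a deviation makes no new allocation feasible and does not change $W(P_i^{close})$. This proves strategy-proofness and individual rationality. Finally, $n_k/k<1$ for $k\ge2$. \qed

\subsection{The proof of Theorem 2}

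Let $k$ informed buyers declare $(1,0,\dots,0)$ and the others declare zero, so that $W(I)=k$. If at most $n_k$ buyers win, the ratio is at most $n_k/k$. Otherwise, since $(n_k+1)^2>k$, some winner gets at most $n_k$ items. Change her declared valuation to $(H,\dots,H)$. The mechanism is single-offer, so she still gets at most $n_k$ items. The ratio is thus at most $(n_kH+k)/(kH)$, which tends to $n_k/k$ as $H\to\infty$. \qed

\subsection{The proof of Theorem 3}

Let $i$ be truthful, and put $b=V_i(n_k)$, $t=b^*(I\setminus\{i\})$, and $c=b^*(P_i^{close})\le t$. If she wins, then $b\ge t$. If she loses, then $b\le t=b^*(I)$. Her utility is therefore
\[
\max\{b,t\}-c\ge0 .
\]
By Lemma~1, a deviation leaves $c$ unchanged and replaces $t$ by some $t'\le t$, so it yields $b-c$ or $t'-c$. This proves strategy-proofness and individual rationality.

Take the $n_k$ largest marginal valuations declared in $I$. Their sum is at least $\frac{n_k}{k}W(I)$. They belong to at most $n_k$ buyers, and those of any one buyer add up to at most her bid. Hence the surplus, which is the sum of the winning bids, is at least $\frac{n_k}{k}W(I)$. Equality holds when one informed buyer declares $(1,\dots,1)$ and the others declare zero. \qed

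\subsection{The proof of Proposition 3}

Put $r=\lfloor k/6\rfloor$, and let $W_r(S)$ be the sum of the $r$ largest marginal valuations declared in $S$. Write the informed buyers in APG order as $1,\dots,h$, and set $A_1=0$. Buyer $i$ faces the unit price $A_i/r$. Let $q_i$ be the number of $l\le r$ with $v'_{i,l}>A_i/r$, and put
\[
A_{i+1}=A_i+V'_i(q_i),\qquad
g_i=V'_i(q_i)-\frac{q_iA_i}{r}=\max_{0\le q\le r}\Bigl\{V'_i(q)-\frac{qA_i}{r}\Bigr\}.
\]
Let $B_i=W_r(I\setminus\{i\})$. Call $i$ \emph{kept} if $A_i+g_i\ge B_i/8$. A kept buyer gets $q_i$ items at her unit price. Any other informed buyer gets no item and receives $B_i/8-A_i$.

\emph{Incentives.} A truthful buyer gets the best of the following options: buying between $0$ and $r$ items at her unit price, or receiving $B_i/8-A_i$. By Lemma~1, a deviation leaves $A_i$ unchanged and cannot raise $B_i$. This proves strategy-proofness and individual rationality.

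\emph{Two estimates.} Put $A=A_{h+1}=\sum_iV'_i(q_i)$ and $T=W_r(I)$. If $T=0$, no item is sold, so assume $T>0$. We claim that
\begin{equation}\label{est}
A_i+g_i\le A_{i+1}\le2(A_i+g_i),\qquad T/2\le A\le3T .
\end{equation}
The first pair of inequalities follows from $A_{i+1}=A_i+g_i+q_iA_i/r$. If $(x_i)$ is an optimal allocation of $r$ items, then $T\le\sum_i(g_i+x_iA_i/r)\le2A$. If $\sum_iq_i<r$, then $A\le T$. Otherwise, let $j$ be the largest index with $\sum_{i\ge j}q_i\ge r$. At least $r$ marginal valuations exceed $A_j/r$, so $A_j\le T$. Each of $V'_j(q_j)$ and $\sum_{i>j}V'_i(q_i)$ involves at most $r$ items and is at most $T$. Hence $A\le3T$.

\emph{Feasibility.} Let $j$ now be the first kept buyer, if there is one. Then
\[
T\le B_j+V'_j(r)\le9(A_j+g_j)\le9A_{j+1},
\]
so $A_{j+1}>0$ and $A\le27A_{j+1}$. Since $A_{i+1}\ge(1+q_i/r)A_i\ge2^{q_i/r}A_i$, we get $\sum_{i>j}q_i\le r\log_227<5r$. Fewer than $6r\le k$ items are sold.

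\emph{Efficiency.} If $i$ is not kept, \eqref{est} gives $A_{i+1}<B_i/4\le T/4$. Applying this to the last such buyer shows that those not kept contribute less than $T/4$ to $A$. The surplus is therefore at least $A-T/4\ge T/4\ge\frac{r}{4k}W(I)$. For $k\ge600$, we have $r/4\ge(k-5)/24>\sqrt k\ge n_k$. \qed

\end{document}
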